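# The min-cut max-flow ratio and clique minors that carry demand

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a new bound on the min-cut max-flow ratio for concurrent multicommodity flows in undirected graphs. Günlük bounded this ratio by $O(\log k^*)$, where $k^*\ge2$ is the size of a smallest vertex cover of the demand graph. We improve the bound to $O(\sqrt{\log h\,\log k^*})$. Here $h$ is the largest number of disjoint connected node sets such that every two are joined both by an edge and by a demand pair. Always $h\le k^*+1$, and $h$ can be constant even when $k^*$ is large and the graph has large clique minors.

As a function of $h$ and $k^*$, the new bound is tight up to a constant in the range $\log^4k^*\le h\le k^*$. It also shows that a supply graph and a demand graph admit weights with ratio $\Omega(\log k^*)$ exactly when $h$ is polynomially large in $k^*$.

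For the maximum multicommodity flow problem we show that the worst ratio is $\Theta(\sqrt{k^{**}})$, where $k^{**}$ is the number of complete bipartite graphs needed to cover the demand graph. This answers a question of Günlük in the negative.

## 1 Introduction

This paper asks which structure in a network can make the minimum cut much larger than the maximum multicommodity flow. We first recall the two quantities, then introduce the parameter in our bound, and then compare the bound with earlier work.

Throughout, the supply graph is undirected and connected, capacities are positive, and there is at least one demand. Logarithms are to base 2, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 1.1 Multicommodity flows

An instance consists of a graph $G=(V,E)$ with capacities $c_e$, and a demand graph $H$ on $V$. Each edge $uv$ of $H$ is called a *demand pair* and has a requirement $t_{uv}>0$. The maximum concurrent flow value $\kappa^*$ is the largest $\kappa$ for which all the amounts $\kappa t_{uv}$ can be routed together. The minimum cut ratio is

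$$\rho^*=\min_S\frac{\sum_{e\in\delta_G(S)}c_e}{\sum_{uv\in\delta_H(S)}t_{uv}},$$

where $S$ ranges over the node sets that separate some demand pair. Clearly $\rho^*\ge\kappa^*$.

Let $k^*$ be the size of a smallest vertex cover of $H$. If $k^*=1$ then $\rho^*=\kappa^*$. For $k^*\ge2$, the main theorem of Günlük [11] is

$$\rho^*/\kappa^*=O(\log k^*).\tag{1}$$

### 1.2 Demand cliques

A *demand clique* is a family of disjoint node sets, each connected in $G$, such that every two are joined by an edge of $G$ and also by an edge of $H$. Let $h=h(G,H)$ be the largest number of sets in a demand clique. Splitting a path between a demand pair shows that $h\ge2$. There are three immediate upper bounds.

- $h\le k^*+1$, since at most one of the sets can miss a vertex cover.
- $h<r$ if $G$ has no $K_r$ minor.
- $h<r$ if the signed graph $G+H$, in which the demand edges are odd, has no odd $K_r$ minor.

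The first two can be far from the truth at the same time. For example, take a large complete graph containing one demand pair, and join it by a single edge to a planar graph containing many disjoint demand pairs. Then $h\le4$.

Our main result (Theorem 8) is that, for $k^*\ge2$,

$$\rho^*/\kappa^*=O\big(\sqrt{\log h\,\log k^*}\,\big).\tag{2}$$

This implies (1), and is asymptotically smaller whenever $h=(k^*)^{o(1)}$. No better function of the two parameters is possible in the range $\log^4k^*\le h\le k^*$ (Theorem 12). We also determine the pairs $(G,H)$ for which (1) is tight (Corollary 10).

### 1.3 Related work

Leighton and Rao [19] proved the first logarithmic bound, for uniform demands. Linial, London and Rabinovich [20] and Aumann and Rabani [1] used Bourgain's embedding [2] to obtain $O(\log k)$ for $k$ demand pairs. Günlük [11] replaced $k$ by $k^*$, and Chekuri, Shepherd and Weibel [3] gave a short proof of his result. Expanders show that (1) cannot be improved in terms of $k^*$ alone.

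A second line of work restricts $G$. Following Rao [24], the measured descent method [16] and the decompositions of Conroy and Filtser [4] give $O(\sqrt{\log r\log|V|})$ when $G$ has no $K_r$ minor. The case of bounded treewidth appeared earlier in [8]. For such graphs, (2) is essentially this known bound. Two recent preprints give constant bounds for planar graphs [22] and for fixed treewidth [23]. The new point in (2) is that $G$ may contain arbitrarily large clique minors, and only those whose branch sets are pairwise joined by demands count.

Minors that involve both supply and demand edges are familiar from exact theorems. Guenin's theorem [10] implies $\rho^*=\kappa^*$ when $G+H$ has no odd $K_5$ minor; see also Cornaz [5]. Bound (2) gives $O(\sqrt{\log r\log k^*})$ when there is no odd $K_r$ minor.

Our proofs use several earlier ideas.

- The decomposition in Section 3.1 is modelled on those of Grohe and Marx [9] and Erde and Weißauer [6].
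- The induction in Section 3.2 follows the width-reducing rounds of [8] and [4].
- Section 3.3 adapts measured descent and Lee's gluing of scales [16, 17].
- The example in Section 3.5 combines glued squares, as in Lee and Sidiropoulos [18], with expanders, as in Jaffe, Lee and Moharrami [14], and portals, as in Talwar [26].

Section 2 collects the tools that we quote, and Section 3 proves (2) and its tightness. Section 4 gives a geometric reading. Section 5 treats maximum multicommodity flows.

## 2 Formulation

### 2.1 The concurrent flow problem

For positive edge lengths $w$, let $d$ be the shortest path distance in $G$. Linear programming duality gives

$$\kappa^*=\inf_{w>0}\frac{\sum_ec_ew_e}{\sum_{uv}t_{uv}\,d(u,v)}.\tag{3}$$

We use this in the standard way [1, 11, 20].

**Proposition 1** *Suppose that for every $w>0$ there is a 1-Lipschitz map $\Phi$ from $(V,d)$ to $L_1$ or to a Hilbert space, with $\|\Phi(u)-\Phi(v)\|\ge d(u,v)/\alpha$ for all demand pairs. Then $\rho^*\le\alpha\kappa^*$.*

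**Proof.** Finite subsets of a Hilbert space embed isometrically in $L_1$. An $L_1$ distance on $V$ is a nonnegative combination of cut distances. Hence

$$\sum_ec_ew_e\ \ge\sum_{xy\in E}c_{xy}\|\Phi(x)-\Phi(y)\|\ \ge\ \rho^*\sum_{uv}t_{uv}\|\Phi(u)-\Phi(v)\|,$$

and (3) applies. ∎

### 2.2 Two results on clique minors

Write $N(B)$ for the set of nodes outside $B$ that have a neighbor in $B$. A *$K_r$ model* consists of $r$ disjoint, connected, pairwise adjacent node sets, called *branch sets*. A *$Z$-based model* is a $K_{|Z|}$ model with one node of $Z$ in each branch set.

Given a model, call a node set *big* if it contains a branch set. Call $Z$ *linked* if every big set $B$ disjoint from $Z$ has $|N(B)|\ge|Z|$.

**Lemma 2** (Robertson and Seymour [25]; see [6, Lemma 7]) *If $Z$ is linked with respect to a model with at least $2|Z|$ branch sets, then the graph has a $Z$-based model.*

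**Lemma 3** (Conroy and Filtser [4, Theorem 5]) *Consider a $K_r$-minor-free graph with edge lengths, and let $\delta>0$. There is a family of node sets, each of diameter at most $9\delta$, such that every ball of radius $\delta$ lies in one of them and every node lies in $O(r^4)$ of them.*

We also need two elementary facts. First, a big set $B$ contains every branch set that misses $N(B)$. In particular, two big sets have a big intersection if their neighborhoods together have fewer nodes than there are branch sets. Second,

$$|N(B\cap B')|+|N(B\cup B')|\le|N(B)|+|N(B')|.\tag{4}$$

## 3 The min-cut max-flow ratio

We first cut $G$ into parts that either exclude a clique minor or matter little to the demands. We use these parts to separate the demand pairs at one distance scale, and then combine the scales. Put

$$q=\binom{h+1}{2},\qquad a=8q^2.$$

### 3.1 Decomposing the graph

The *torso* of a node set $W$ in a graph $G'$ is obtained from $G'[W]$ by making the neighborhood of each component of $G'-W$ a clique.

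**Lemma 4** *Let $G'$ be an induced subgraph of $G$, and let $A$ be a set of $a$ nodes of $G'$. There is a set $W$ with $A\subseteq W\subseteq V(G')$ such that every component of $G'-W$ has fewer than $a$ neighbors in $G'$, and one of the following holds.*

(i) *The torso of $W$ has no $K_{2a}$ minor.*

(ii) *There is $X\subseteq W$ with $|X|\le2a$ and the following property. If $uv$ is a demand pair, and $F\ni u$ and $F'\ni v$ are connected subgraphs of $G'-X$ that both meet $W$, then $F$ and $F'$ share a node.*

**Proof.** *Case 1: $G'$ has no $A$-based model.* Call $W\supseteq A$ *admissible* if

- every component of $G'-W$ has fewer than $a$ neighbors, and
- $G'$ has disjoint connected sets $Y_x\ni x$, for $x\in W$, such that $Y_x$ and $Y_y$ are adjacent for every torso edge $xy$.

The set $V(G')$ is admissible. Let $W$ be a minimal admissible set, and suppose that its torso $\Gamma$ has a $K_{2a}$ model.

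An $A$-based model in $\Gamma$ would give one in $G'$. So by Lemma 2, $A$ is not linked in $\Gamma$. Choose a big set $B\subseteq W\setminus A$ for which $Z=N_\Gamma(B)$ is smallest. Then $|Z|<a$.

At least $2a-|Z|$ branch sets miss $Z$, and they all lie in $B$. Each remaining branch set meets $Z$. We need a $Z$-based model in $\Gamma[B\cup Z]$. For this we use Lemma 2 in the slightly stronger form stated in [6, Lemma 7], where the given model may use added edges that make $Z$ a clique. With these edges, the intersections of all $2a$ branch sets with $B\cup Z$ form a model. A subset of $B$ that is big for this model contains a whole original branch set, so it has at least $|Z|$ neighbors by the choice of $B$. Thus $Z$ is linked, and $\Gamma[B\cup Z]$ itself has a $Z$-based model.

Let $W'=W\setminus B$. A component of $G'-W'$ that misses $B$ is a component of $G'-W$. A component that meets $B$ has all its neighbors in $Z$. So every edge of the new torso is an edge of $\Gamma$ or joins two nodes of $Z$. Merging the sets $Y_x$ along the $Z$-based model shows that $W'$ is admissible. This contradicts minimality, and (i) holds.

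*Case 2: $G'$ has an $A$-based model.* The words big and linked now refer to this model.

No union of $q$ disjoint demand pairs is linked. Otherwise Lemma 2 gives a model based on their $2q$ ends. Index the pairs by the edges of $K_{h+1}$, and assign the two branch sets of pair $ij$ to $i$ and $j$, one each. The $h+1$ unions form a demand clique, which is impossible.

Starting from the empty set, add disjoint demand pairs as long as their union stays linked. We end with a linked set $Z$ of size $p\le2q-2$ to which no pair can be added. The complement of $Z$ is big and has $p$ neighbors. Let $B_0$ be an inclusion-minimal big set that misses $Z$ and has $p$ neighbors. Every big proper subset of $B_0$ has at least $p+1$ neighbors. Call it *tight* if it has exactly $p+1$.

For $x\in N(B_0)$, consider the tight sets that are not adjacent to $x$. The union of two of them is a proper subset of $B_0$, so their intersection is tight by (4). Hence, if there is any such set, there is a least one, $B_x$. Let $S$ be the union of $N(B_0)$ and all the sets $N(B_x)$. Then

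$$|S|\le p(p+2)\le a/2-4q.$$

For a node $b$, let $C_b$ be the component of $G'-(S\cup\{b\})$ containing the branch sets that miss $S\cup\{b\}$. Define $C$ in the same way for $G'-S$. The set $C$ lies in $B_0$ and in every $B_x$. We claim:

$$\text{for every demand pair }u,v\in C\text{ there is a node }b\text{ with }u,v\notin C_b.\tag{5}$$

Indeed, $Z\cup\{u,v\}$ is not linked, so some big set $B'$ misses it and has at most $p+1$ neighbors. The set $B_0\cup B'$ has at least $p$ neighbors. By (4), $B=B_0\cap B'$ is tight. It misses $u$, so it contains no $B_x$. Therefore $B$ is adjacent to all of $N(B_0)$, and $N(B)=N(B_0)\cup\{b\}$ for some $b$. Then $C_b\subseteq B$, which proves (5).

Now put

$$Y=\{y\in C:\ y\in C_b\text{ for all }b\ne y\},\qquad X=A\cup S,\qquad W=X\cup Y.$$

Subgraphs $F,F'$ as in (ii) meet $Y$, so they lie in $C$. Take $b$ from (5). If either subgraph missed $b$, it would lie in $C_b$, contrary to (5). So both contain $b$.

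It remains to bound the neighborhoods. A *pocket* is a component of $G'-(S\cup\{b\})$ other than $C_b$, for some $b$. The components of $G'-S$ other than $C$ are pockets. The pockets cover exactly the nodes outside $S\cup Y$.

Let $D$ be a maximal pocket, arising from $b$. We show that $N(D)\subseteq S\cup Y$. If not, then $b\in N(D)\setminus(S\cup Y)$, and maximality gives $b\in C$. The node $b$ lies in a pocket $D'$ arising from some $b'\neq b$. If $b'\notin D$, then $D'$ contains $D\cup\{b\}$, contradicting maximality. If $b'\in D$, then the connected big set $C_b\cup\{b\}$ misses $S\cup\{b'\}$. This gives $b\in C_{b'}$, again a contradiction.

Thus each component of $G'-W$ lies in a maximal pocket $D$, and its neighbors lie in $N(D)\cup(A\cap D)$. A pocket contains no branch set, so the branch set of each node of $A\cap D$ meets $N(D)$. The component therefore has at most $2|N(D)|\le2|S|+2<a$ neighbors. ∎

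We apply the lemma recursively to define *regions*. Each region is a connected set $U$ with $|N(U)|<a$, and the first region is $V$. Given $U$, let $G_U=G[U\cup N(U)]$. If $G_U$ has at most $a$ nodes, let $W_U$ consist of all of them, so that (i) holds. Otherwise extend $N(U)$ to a set $A$ of $a$ nodes of $G_U$ and take $W_U$ from Lemma 4.

The *children* of $U$ are the components of $G_U-W_U$. They are proper subsets of $U$, because $W_U$ meets $U$. Any two regions are nested or disjoint.

### 3.2 Separating the demand pairs at one scale

Fix positive lengths $w$ and a number $\delta>0$. A *patch* is a connected subgraph in which any two nodes are joined, within the subgraph, by a path of length at most $\delta$.

A coloring of a family of patches is *valid* if $d(u,v)\le11\delta$ for every demand pair $uv$ covered by patches of a single color. Its *depth* is the largest number of colors on patches through one node. A color class may have large diameter, since only demand pairs are constrained.

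**Lemma 5** *Every family of patches has a valid coloring of depth $O(a^5)$.*

**Proof.** The *home* of a patch is the smallest region that contains it. First suppose that all patches have the same home $U$. They all meet $W_U$.

If Lemma 4(i) holds, give each torso edge $xy$ the length $d(x,y)$. Torso distances are at least those of $G$. For a patch $F$, the set $F\cap W_U$ has torso diameter at most $\delta$. Apply Lemma 3 to the torso, and color $F$ by a set that contains $F\cap W_U$. This coloring is valid. A node of $W_U$ sees $O(a^4)$ colors. A patch through any other node contains one of the fewer than $a$ neighbors of the child containing that node. So the depth is $O(a^5)$.

If Lemma 4(ii) holds, color each patch that meets $X$ by one of its nodes in $X$. Give all other patches one further color. This coloring is valid by (ii), and has depth at most $2a+1$.

Let $s_0=O(a^5)$ bound the depth in both cases. For a general family $\mathcal F$, let $V(\mathcal F)$ be the set of nodes it covers. Define its *width* as the maximum of $|N(U)\cap V(\mathcal F)|$ over the homes $U$ of its patches. The width is less than $a$. We show by induction that a family of width at most $i$ has a valid coloring of depth at most $s_0+2ai$.

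If the width is zero, intersecting patches have the same home. We then color each home with its own colors.

For $i\ge1$, *select* regions from the top down, starting with $V$. Consider a region $U'$, and let $U$ be the smallest selected region that properly contains it. Select $U'$ if no patch meets both $N(U)$ and $N(U')$.

Let $U(F)$ be the smallest selected region containing the patch $F$. If $F$ intersects a patch, possibly itself, that contains a node $x\in N(U(F))$, give $F$ one such color $(U(F),x)$. All nodes of this color are within $2\delta$ of $x$, so these colors are valid.

A node sees at most $2a$ of these colors. To see this, let $U_1\subsetneq U_2\subsetneq\cdots$ be the selected regions containing the node. A patch through it that leaves $U_2$ would meet both $N(U_1)$ and $N(U_2)$, contrary to the selection of $U_1$. So only $U_1$ and $U_2$ occur in its colors.

Let $\mathcal F_U$ consist of the uncolored patches with $U(F)=U$. These families cover disjoint node sets. Indeed, suppose $F\in\mathcal F_U$ meets $F'\in\mathcal F_{U'}$ with $U'\subsetneq U$. Then $F$ meets $N(U')$, so $F'$ would have been colored.

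Finally, each $\mathcal F_U$ has width at most $i-1$. Let $U'$ be the home of one of its patches. If $U'=U$, then $V(\mathcal F_U)$ misses $N(U')$. Otherwise $U'$ was not selected, so some patch of $\mathcal F$ meets $N(U)$ and contains a node $y\in N(U')$. No patch of $\mathcal F_U$ contains $y$. Coloring each $\mathcal F_U$ by induction, with new colors, completes the proof. ∎

Put $\beta=\log h\ge1$. We turn the coloring into a map by exponential weighting, in the spirit of [4, Theorem 4].

**Corollary 6** *For every $\Delta>0$ there is an $O(\beta/\Delta)$-Lipschitz map $\varphi_\Delta$ from $V$ to Euclidean unit vectors such that $\varphi_\Delta(u)\perp\varphi_\Delta(v)$ for every demand pair with $d(u,v)\ge\Delta$.*

**Proof.** Let $r=\Delta/24$. Apply Lemma 5, with $\delta=2r$, to the subgraphs induced by the balls of radius $r$. Let $s=O(h^{20})$ be the depth, and put $b=\ln(1+\sqrt{2s})=O(\beta)$. For each color, let $C$ be the set of nodes it covers, and define a coordinate

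$$g_C(x)=\exp\big(b\min\{1,\ d(x,V\setminus C)/r\}\big)-1.$$

The minimum is taken to be 1 if $C=V$. The vector $g(x)$ has at most $s$ nonzero entries. The color of the ball around $x$ gives $\|g(x)\|\ge\sqrt{2s}$. Set $\varphi_\Delta=g/\|g\|$. Since $11\delta<\Delta$, validity gives the orthogonality.

Let $\eta=b\,d(x,y)/r$. If $\eta\le1$, then $|g_C(x)-g_C(y)|\le2\eta(g_C(x)+1)$, and at most $2s$ coordinates differ. Hence

$$\|g(x)-g(y)\|\le2\eta\big(\|g(x)\|+\sqrt{2s}\big)\le4\eta\|g(x)\|.$$

It follows that $\|\varphi_\Delta(x)-\varphi_\Delta(y)\|\le8\eta$. For $\eta>1$ this bound is trivial. ∎

### 3.3 Mapping the nodes with small distortion on demand pairs

For each integer $j$ define the 1-Lipschitz function

$$\theta_j(r)=\max\{0,\ \min\{r-2^{j-1},\ 2^{j+2}-r\}\},\qquad r\ge0.$$

We have $\theta_j(r)\le\min\{r,2^{j+1}\}$, and $\theta_j(r)\ge r/2$ for $2^j\le r\le2^{j+1}$. At most three of these functions are nonzero at any point.

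**Lemma 7** *For every nonempty $K\subseteq V$ there is a 1-Lipschitz map $\Phi$ from $V$ to a Hilbert space, and a number $\alpha=O(\sqrt{\log h\,\log(2|K|)})$, such that*

$$\|\Phi(u)-\Phi(v)\|\ge d(u,v)/\alpha$$

*for every demand pair with $\min\{d(u,K),d(v,K)\}\le d(u,v)/4$.*

**Proof.** Let $m=\lfloor\log|K|\rfloor$. For $0\le i\le m$, let $r_i(x)$ be the least radius of a closed ball around $x$ that contains at least $2^i$ nodes of $K$. This function is 1-Lipschitz. Let $Q_i$ contain each node of $K$ independently with probability $2^{-i-1}$, and take $d(x,\emptyset)=0$. Define

$$F_i(x)=d(x,Q_i),\qquad \Psi_i(x)=\frac1\beta\Big(\theta_j(r_i(x))\,\varphi_{2^j}(x)\Big)_{j\in\mathbb Z}.$$

We regard $F_i(x)$ as a random variable with the $L_2$ norm, so $F_i$ is 1-Lipschitz. At most six terms of $\Psi_i(x)-\Psi_i(y)$ are nonzero, and each has norm $O(d(x,y))$ by Corollary 6. So the direct sum $\Phi_0$ of all the $F_i$ and $\Psi_i$ is $O(\sqrt{m+1})$-Lipschitz.

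Fix a demand pair as in the statement, and let $D=d(u,v)$. Put

$$\sigma_i=\min\{r_i(u),r_i(v),D/2\}\quad(0\le i\le m),\qquad\sigma_{m+1}=D/2.$$

This sequence is nondecreasing, and $\sigma_0\le D/4$. Consider an index with $\sigma_i<D/2$. By symmetry assume $\sigma_i=r_i(u)$.

The closed ball of radius $\sigma_i$ around $u$ contains at least $2^i$ nodes of $K$. The open ball of radius $\sigma_{i+1}$ around $v$ contains fewer than $2^{i+1}$. The balls are disjoint. So $Q_i$ meets the first and misses the second with probability at least $(1-e^{-1/2})/4\ge1/11$. As in [2, 11], this gives

$$\|F_i(u)-F_i(v)\|^2\ge(\sigma_{i+1}-\sigma_i)^2/11.$$

If $\sigma_i>0$, take $j$ with $2^j\le\sigma_i<2^{j+1}$. Since $D\ge2^j$, the vectors $\varphi_{2^j}(u)$ and $\varphi_{2^j}(v)$ are orthogonal. Hence

$$\|\Psi_i(u)-\Psi_i(v)\|\ge\sigma_i/(2\beta),$$

which also holds if $\sigma_i=0$. Combining the two estimates,

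$$\sigma_{i+1}^2-\sigma_i^2\le(1+\beta)(\sigma_{i+1}-\sigma_i)^2+\frac{\sigma_i^2}{\beta}\le22\beta\Big(\|F_i(u)-F_i(v)\|^2+\|\Psi_i(u)-\Psi_i(v)\|^2\Big).$$

Summing over these indices gives $3D^2/16\le22\beta\|\Phi_0(u)-\Phi_0(v)\|^2$. Rescaling $\Phi_0$ proves the lemma. ∎

### 3.4 Bounding the maximum concurrent flow value

Take $K$ to be a smallest vertex cover of $H$. Every demand pair has an end in $K$, so Lemma 7 applies to all of them. Proposition 1 now gives our main result.

**Theorem 8** *Consider an undirected multicommodity flow instance. Let $k^*\ge2$ be the size of a smallest vertex cover of its demand graph, and let $h$ be the size of a largest demand clique. Then*

$$1\le\frac{\rho^*}{\kappa^*}\le c\sqrt{\log h\,\log k^*}$$

*for an absolute constant $c$.*

The vertex cover can be replaced by a smaller set if we use the following theorem from the preprint [22]: every connected planar graph with positive edge lengths embeds in $L_1$ with distortion $O(1)$. Only the next corollary depends on it.

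**Corollary 9** *Let $K\ne\emptyset$ be such that every component of $G-K$ is planar or contains no demand pair. Then $\rho^*/\kappa^*=O(\sqrt{\log h\,\log(2|K|)})$.*

**Proof.** By Lemma 7 and Proposition 1, it suffices to find an $O(1)$-Lipschitz map $g$ into $L_1$ that separates the remaining demand pairs by $\Omega(d(u,v))$. We can then take the direct sum of the two maps in $L_1$.

For a planar component $C$, choose a noncontracting $O(1)$-Lipschitz map $f$ from the metric of $G[C]$ to a finite-dimensional $\ell_1$. For any other component take $f=0$. For each $j$, cut every coordinate axis at Poisson points of rate $2^{-j}$. This partitions $C$ at random, and separates $x$ from $y$ with probability

$$p_j=1-\exp\big(-\|f(x)-f(y)\|_1/2^j\big).$$

Let $T_j(x)$ be the random basis vector indexed by the part containing $x$, with the expected $\ell_1$ norm. For $\lambda,\mu\ge0$,

$$\|\lambda T_j(x)-\mu T_j(y)\|=(1-p_j)|\lambda-\mu|+p_j(\lambda+\mu).$$

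Put $g(x)=(\theta_j(d(x,K))T_j(x))_j$, with separate coordinates for each component, and $g=0$ on $K$. The identity above and the properties of $\theta_j$ show that $g$ stretches each edge by $O(1)$.

Let $uv$ be a demand pair with $D=d(u,v)$ and $d(u,K),d(v,K)>D/4$. If its ends lie in different components, then $\|g(u)-g(v)\|\ge\|g(u)\|\ge D/8$. Otherwise their component is planar. Take $j$ with $2^j\le d(u,K)<2^{j+1}$. Since $D<2^{j+3}$, the $j$th term is at least $2^{j-1}(1-e^{-D/2^j})=\Omega(D)$. ∎

Let $\gamma(G,H)$ be the supremum of $\rho^*/\kappa^*$ over all positive capacities and requirements.

**Corollary 10** *Every pair $(G,H)$ has $\gamma(G,H)=\Omega(\log h)$. Consequently, in any family of pairs with $k^*\ge2$, the quotient $\gamma/\log k^*$ is bounded away from zero if and only if $\log h/\log k^*$ is.*

**Proof.** We may assume $h\ge4$. Take an even number $n\ge h-1$ of the sets of a largest demand clique, and a cubic expander on these $n$ sets. For each expander edge, give one corresponding edge of $G$ capacity 1. For every two of the sets, give one demand pair between them requirement 1. Give the edges inside the sets capacity $1/\varepsilon$, all other edges capacity $\varepsilon$, and all other demand pairs requirement $\varepsilon^2$.

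For small $\varepsilon$, expansion gives $\rho^*=\Omega(1/n)$. In (3), use lengths tending to 0 inside the sets, length 1 on the chosen edges, and length $n$ elsewhere. This gives $\kappa^*=O(1/(n\log n))$, as in [19]. The second statement follows from the first and Theorem 8. ∎

### 3.5 A tight example

We need a discrete Poincaré inequality. Consider an $N\times N$ array of unit cells and a real function $g$ on their sides. For a cell $p$, put

$$\nabla g(p)=\big(g(\text{right})-g(\text{left}),\ g(\text{top})-g(\text{bottom})\big).$$

Let $\operatorname{osc}(p)$ be the largest difference among these four values.

**Lemma 11** *If $g$ vanishes on the boundary of the array, then for every unit vector $v\in\mathbb R^2$,*

$$\sum_p|g(\text{left side of }p)|\le3N\sum_p|\langle v,\nabla g(p)\rangle|+10\sqrt N\sum_p\operatorname{osc}(p).$$

**Proof.** Call the two sums on the right $R_1$ and $R_2$. In each cell, let $g_1$ interpolate linearly between the left and right values, and $g_2$ between the bottom and top values. Extend both by zero to the plane. Then $\|g_1-g_2\|_1\le R_2$ and $\|\partial_2g_2\|_1\le R_2$.

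Let $A$ denote averaging over a vertical window of length $\sqrt N$. The function $Ag_1$ is Lipschitz, and

$$\partial_vAg_1=A(v_1\partial_1g_1+v_2\partial_2g_2)+v_2\,\partial_2A(g_1-g_2).$$

So $\|\partial_vAg_1\|_1\le R_1+2R_2/\sqrt N$. The support of $Ag_1$ has diameter at most $3N$. Integrating along lines parallel to $v$ gives $\|Ag_1\|_1\le3NR_1+6\sqrt NR_2$. Also,

$$\|g_1-Ag_1\|_1\le2\|g_1-g_2\|_1+\|g_2-Ag_2\|_1\le(2+\sqrt N)R_2.$$

The left side of the lemma is at most $\|g_1\|_1+R_2$, and the result follows. ∎

**Theorem 12** *Let $h_0,k_0\ge2$ be integers with $\log^4k_0\le h_0\le k_0$. There is an instance whose supply graph has at most $k_0$ nodes and treewidth less than $h_0$, and for which*

$$\rho^*/\kappa^*=\Omega\big(\sqrt{\log h_0\,\log k_0}\,\big).$$

*In particular, the instance has $h\le h_0$ and $k^*\le k_0$.*

**Proof.** If $h_0$ is bounded then so is $k_0$, and a single edge suffices. So assume that $h_0$ is large, and put

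$$\ell=\lfloor(\log h_0)/8\rfloor,\qquad m=\lfloor\log k_0/\log h_0\rfloor,\qquad n=2^{\ell+2},\qquad P=21\ell m.$$

We construct an instance with ratio $\Omega(\ell\sqrt m)$.

Take a cubic bipartite expander on $n$ points (see [13]), and split it into perfect matchings $\pi_1,\pi_2,\pi_3$. Expansion, applied to level sets, shows that every real function $\phi$ satisfies

$$\operatorname{mean}_{x,y}|\phi(x)-\phi(y)|\le O(1)\sum_{s=1}^3\operatorname{mean}_x|\phi(x)-\phi(\pi_sx)|.\tag{6}$$

At least half of the pairs $x,y$ are at distance $\ell$ or more in the expander.

*The template.* A *sheet* is a $P\times P$ array of square cells, divided into $(3\ell)^2$ blocks of size $7m\times7m$. At the center of each block draw concentric squares of sides $m$, $3m$ and $5m$. Their boundaries are the *rings* of types 1, 2 and 3. The cells inside a ring of type 1 are *core* cells. Distinct rings are at least $m$ cells apart.

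The template has one sheet for each point $x$ of the expander. Each cell side on a ring of type $s$ in sheet $x$ is identified with the same side in sheet $\pi_sx$.

*The graph.* The unit square is the only cell of level 0. A cell of level $j$ has side length $\lambda_j=P^{-j}$. If $j<m$, the cell receives its own copy of the template, scaled to lie over it. The cells of that copy are its *children*, and have level $j+1$. We write $(p,x)$ for the child at position $p$ in sheet $x$. The nodes and edges are as follows.

- Each side of the unit square, and each cell side in each template copy, carries $P$ new nodes, placed at the midpoints of its $P$ equal parts.
- Each cell of level $j$ has a *hub* at its center. The hub is joined to the cell's $4P$ side nodes by edges of length $\lambda_j$.
- If $j<m$, the $i$th node on each side of the cell is joined to all nodes of the $n$ child sides that lie over the $i$th part of that side. These edges are the cell's *links*, and have length $\lambda_{j+1}$.

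Each edge is at least as long as the $\ell_\infty$ distance between the positions of its ends.

For each cell, form a bag from its hub, its side nodes, and the side nodes of its template copy. These bags give a tree decomposition. Each has size at most $10nP^3=O(h_0^{7/8})$, which is at most $h_0$. The number of nodes is at most $(10nP^3)^m\le k_0$.

*Capacities and requirements.* Let $f:V\to\mathbb R$. For a cell $z$ of level $j$, let $I(z)$ be $4/\lambda_j$ times the mean of $|f(u)-f(v)|$ over its hub edges $uv$. Define $\Lambda(z)$ in the same way from its links. Put

$$J(z)=\frac1{m\lambda_{j+1}}\ \operatorname{mean}_{p\text{ core}}\ \operatorname{mean}_{x,y}\big|f(\operatorname{hub}(p,x))-f(\operatorname{hub}(p,y))\big|.$$

Write $E_j$ for the mean over the cells of level $j$, and let $\varepsilon=m^{-1/2}$. The capacities and requirements are the coefficients of the terms $|f(u)-f(v)|$ in

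$$\operatorname{Cap}(f)=\varepsilon\sum_{j=0}^mE_jI+\frac1\varepsilon\Big(E_mI+\sum_{j<m}E_j\Lambda\Big),\qquad\operatorname{Dem}(f)=\sum_{j<m}E_jJ.$$

*The flow is small.* Replacing each difference by the edge length turns $I$ into $4$ and $\Lambda$ into $4/P$. Hence $\sum_ec_ew_e=O(\sqrt m)$.

In a cell of level $j$, take a core position $p$ in the central $\ell\times\ell$ blocks, and sheets $x,y$ at expander distance at least $\ell$. Consider a path between the hubs of $(p,x)$ and $(p,y)$. If it reaches the border of the template copy, its length is at least $7\ell m\lambda_{j+1}$.

Otherwise the path passes from child to child through shared sides, since the hub of a child and all nodes created below it are attached to the rest of the graph only through that child's sides. It changes sheets only on rings. A run of changes on rings of one type moves it at most one step in the expander. So it travels between distinct rings at least $\ell-1$ times, and has length at least $(\ell-1)m\lambda_{j+1}$.

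These choices of $p,x,y$ form at least $1/18$ of all choices. Thus $\sum t_{uv}d(u,v)\ge m(\ell-1)/18$, and (3) gives $\kappa^*=O(1/(\ell\sqrt m))$.

*The cuts are large.* It remains to prove $\operatorname{Dem}(f)=O(\operatorname{Cap}(f))$. For indicator functions this gives $\rho^*=\Omega(1)$.

Let $\bar f$ denote the mean of $f$ over a side. For a cell $z$ of level $j$, put

$$M(z)=\frac1{\lambda_j}\big(\bar f(\text{right})-\bar f(\text{left}),\ \bar f(\text{top})-\bar f(\text{bottom})\big).$$

Its Euclidean norm satisfies $|M(z)|\le I(z)$. Fix $z$ with $j<m$, and write $E_z$ for the mean over its children. The differences telescope along the rows and columns of each sheet, so

$$|E_zM-M(z)|\le\Lambda(z).\tag{7}$$

Choose an orthonormal basis $e,v$ of $\mathbb R^2$ with $\langle e,E_zM\rangle=|E_zM|$. For a ring of type $s$ and a sheet $x$, apply Lemma 11 inside the ring to

$$g=\big(\bar f\text{ in sheet }x-\bar f\text{ in sheet }\pi_sx\big)/\lambda_{j+1}.$$

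This function vanishes on the ring, $N\le5m$, and $\nabla g(p)=M(p,x)-M(p,\pi_sx)$. The quantity $I(p,x)+I(p,\pi_sx)$ bounds $\operatorname{osc}(p)$. It also bounds the error in replacing $g(\text{left side of }p)$ by the difference of the two hub values divided by $\lambda_{j+1}$. The core is $1/49$ of its block and lies inside all three rings. Averaging over blocks and sheets, and using (6), we get

$$J(z)=O\big(E_z|\langle v,M\rangle|+\varepsilon E_zI\big).\tag{8}$$

Every vector $M$ satisfies $\langle v,M\rangle^2\le2|M|(|M|-\langle e,M\rangle)$, and therefore

$$|\langle v,M\rangle|\le\varepsilon|M|+\frac{|M|-\langle e,M\rangle}{2\varepsilon}.$$

Averaging over the children and using (7),

$$E_z|\langle v,M\rangle|\le\varepsilon E_zI+\frac{E_z|M|-|M(z)|+\Lambda(z)}{2\varepsilon}.$$

Substitute this in (8), average over level $j$, and sum over $j$. The terms in $|M|$ telescope to at most $E_m|M|\le E_mI$. Hence $\operatorname{Dem}(f)=O(\operatorname{Cap}(f))$. ∎

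## 4 Geometric interpretation

Günlük's embedding preserves all distances to a set $K$ of special points within a factor $O(\log|K|)$. That factor is necessary even for a graph with few demands, since the graph may contain an expander on $K$. Lemma 7 asks only that the demand pairs be kept apart. It can therefore collapse the expanding parts of $G$ that case (ii) of Lemma 4 identifies.

Our map takes values in a Hilbert space, although Proposition 1 needs only $L_1$. By Theorem 12, this loses at most a constant factor in the worst case when $\log^4k^*\le h\le k^*$. In embedding terms, Proposition 1 and Theorem 12 give the following.

**Corollary 13** *For integers $n,r\ge2$ with $\log^4n\le r\le n$, some weighted graph with at most $n$ nodes and treewidth less than $r$ requires distortion $\Omega(\sqrt{\log r\log n})$ in $L_1$.* ∎

This matches the upper bound in [8] in the stated range.

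## 5 Maximum multicommodity flows

In this problem there are no requirements, and the total flow between the demand pairs is maximized. Let $F^*$ be its optimal value. Let $C^*$ be the least capacity of a *multicut*, an edge set whose removal separates every demand pair.

Let $k^{**}$ be the least number of complete bipartite subgraphs $(S_i,T_i)$ of $H$ that cover its edges. Günlük [11] proved $C^*/F^*\le k^{**}$ and asked whether $O(\log k^{**})$ holds. The correct order is $\sqrt{k^{**}}$.

The underlying geometry is that of periodic foams and of random partitions of $\ell_\infty^k$ [7, 15, 21]. The upper bound uses the rounding scheme of [15], and the lower bound is a discrete form of the usual surface area argument.

**Theorem 14** *Every undirected instance satisfies $C^*/F^*\le2\pi\sqrt{k^{**}}$. For every $k\ge1$ there is an instance with $k^{**}\le k$ and $C^*/F^*\ge\sqrt k/24$.*

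**Proof.** For the upper bound let $k=k^{**}$. By duality there are lengths $w\ge0$ with $\sum c_ew_e=F^*$ that put every demand pair at distance at least 1. Map each node to $x(v)=(d(v,S_i))_{i\le k}$.

Let $p(z)=\prod_i2\cos^2(\pi z_i)$ on $(-\frac12,\frac12)^k$, and zero elsewhere. Put $p_v(z)=p(z-x(v))$. The densities of the two ends of a demand pair are never both positive. Under $p$, the partial derivatives of $\ln p$ are independent, with mean 0 and variance $4\pi^2$. So for an edge $uv$, the Cauchy–Schwarz inequality gives

$$\|p_u-p_v\|_1\le2\pi\|x(u)-x(v)\|_2\le2\pi\sqrt k\,w_{uv}.$$

Draw independent uniform points from a box in $\mathbb R^{k+1}$ that contains the regions under all the densities. Label each node with the first point that falls under its density. Nodes $u,v$ get different labels with probability at most $\|p_u-p_v\|_1$, and demand pairs always get different labels. This gives a multicut of expected capacity at most $2\pi\sqrt kF^*$.

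For the lower bound take $V=\{0,\dots,k\}^k$. Let $S_i$ and $T_i$ be the faces $x_i=0$ and $x_i=k$, and let the demand pairs be those in the sets $S_i\times T_i$. Choose a uniform unit cube of the grid, and then two independent uniform corners of it. The capacity between two distinct nodes is the probability that they are the chosen corners. Giving every edge length $1/k$ shows that $F^*\le1/k$.

Delete a minimum multicut. For a component $A$, let $\alpha_A$ be the fraction of corners of the random cube that lie in $A$. Then

$$C^*\ge\mathbb E\sum_A\alpha_A(1-\alpha_A).$$

Fix $A$, and let $\alpha_i^0,\alpha_i^1$ be the corresponding fractions on the two faces of the cube in direction $i$. Bessel's inequality gives $\sum_i(\alpha_i^1-\alpha_i^0)^2\le4\alpha_A(1-\alpha_A)\le1$.

Let $\psi$ equal 0 on $[0,\frac14]$ and 1 on $[\frac34,1]$, and be linear in between. Put $L_A=\sum_i|\psi(\alpha_i^1)-\psi(\alpha_i^0)|$. Then $L_A\le2\sqrt k$, and $L_A=0$ unless $\frac18<\alpha_A<\frac78$. Hence

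$$L_A\le20\sqrt k\,\alpha_A(1-\alpha_A).$$

Since $A$ misses $S_i$ or $T_i$, each row of $k$ cubes in direction $i$ has an end face that misses $A$. If the row contains a cube with $\alpha_A\ge\frac34$, the $i$th terms of $L_A$ along the row sum to at least 1. Summing over the $k$ directions gives $\mathbb EL_A\ge\Pr[\alpha_A\ge\frac34]$.

If no component has $\alpha_A\ge\frac34$ in a cube, then $\sum_A\alpha_A(1-\alpha_A)\ge\frac14$ there. This happens with probability at most $4C^*$. Therefore $20\sqrt k\,C^*\ge1-4C^*$, and $C^*\ge1/(24\sqrt k)$. ∎

## 6 Conclusion

A large vertex cover does not by itself allow a ratio of order $\log k^*$. Such a ratio needs a clique minor of polynomial size whose branch sets are pairwise joined by demands. Theorems 8 and 12 give the worst-case dependence on $h$ and $k^*$, up to a constant, when $\log^4k^*\le h\le k^*$.

We do not claim tightness for smaller $h$. It is natural to ask whether the ratio is bounded by a function of $h$ alone. A positive answer would imply the conjecture of Gupta, Newman, Rabinovich and Sinclair [12] on minor-free graphs. By Corollary 10, it would also characterize the families of pairs $(G,H)$ with bounded ratio.
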